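\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title[Mean estimation at all confidence levels]
{Optimal mean estimation at all confidence levels under a finite
$\alpha$-th moment with $\alpha\in(1,2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Catoni estimator of Chen, Jin, Li and Xu is tuned to one
confidence level, and so are its later refinements. We give an estimator that
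needs no such tuning and satisfies their deviation bound at all levels, up to
lower-order terms, with a smaller leading constant $K_\alpha$. No estimator
achieves this with a constant below $K_\alpha$. Our estimator works in every
separable Banach space and tolerates an unknown number of adversarial outliers.
On the real line we also determine exactly which leading constants one estimator
can attain together at different confidence and contamination levels. The known
sharp constant for a single level is a special case. We close with an
application to $\ell_1$-regression.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are i.i.d.\ with mean $m$ and
$\E|X_1-m|^\alpha\le v$, where $\alpha\in(1,2)$ and $v>0$ are known. Write
\[
\bar X=\frac{X_1+\dots+X_n}{n},\qquad
\gamma=\frac{\alpha-1}{\alpha}\in\Big(0,\frac12\Big).
\]
At confidence $1-2\epsilon$, the worst-case error of $\bar X$ grows like a power
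of $1/\epsilon$.

Building on Catoni's work on finite variance \cite{C12}, Chen, Jin, Li and Xu
\cite{CJLX} estimate $m$ by the root of $\sum_i\varphi(\beta(X_i-\theta))=0$,
where $\varphi$ is non-decreasing and
\begin{equation}\label{sandwich}
-\log\big(1-x+|x|^\alpha/\alpha\big)\le\varphi(x)\le
\log\big(1+x+|x|^\alpha/\alpha\big).
\end{equation}
For a suitable $\beta=\beta(\epsilon)$, their main result
\cite[Theorem 2.6]{CJLX} bounds the error, with probability $1-2\epsilon$, by
\begin{equation}\label{old}
\Big(\frac{2(2\alpha)^\gamma}{\alpha}+o(1)\Big)v^{1/\alpha}
\Big(\frac{\log\epsilon^{-1}}{n}\Big)^\gamma,
\qquad \frac{\log\epsilon^{-1}}n\to0 .
\end{equation}
Lee et al.\ \cite{LYLO} and Bhatt et al.\ \cite{BFLS} use a smaller coefficient
of $|x|^\alpha$ in \eqref{sandwich}. This lowers the constant to
\[
C_\alpha=\sqrt\alpha\,(2-\alpha)^{1/\alpha-1/2}.
\]
Van Parys and Zwart \cite{PZ} recently proved that $C_\alpha$ is optimal for one
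small $\epsilon$ fixed in advance.

All these estimators depend on $\epsilon$, so \eqref{old} describes one quantile
of the error and not its tail. Devroye, Lerasle, Lugosi and Oliveira
\cite[Section 3.1]{DLLO} asked whether one estimator can perform similarly for all
$\epsilon$ when the variance is infinite. Their device of intersecting confidence
intervals \cite[Section 4.2]{DLLO} can be adapted to give the right order. However,
it bounds the error by the full length of an interval, which doubles $C_\alpha$.

We find the optimal constant for this problem. With $H(s)=s\log s-s+1$, it is
\begin{equation}\label{K}
K_\alpha=\inf_{0<w<1}\ \sup_{s\ge0}F(w,s),\qquad
F(w,s)=\frac{|s-1|}{H(s)^\gamma(1-w+ws)^{1/\alpha}},\quad F(w,1)=0 .
\end{equation}
Theorem \ref{main} gives an estimator, depending only on $\alpha$ and $v$, that
satisfies \eqref{old} with constant $K_\alpha$ for all $\epsilon\ge e^{-n/8}$, up to
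an additive $O(v^{1/\alpha}n^{-\gamma})$. The constant $K_\alpha$ is smaller than
both $2C_\alpha$ and the constant in \eqref{old}. It is larger than $C_\alpha$, and
this cannot be avoided: an estimator that beats $K_\alpha$ at a high confidence
level loses the optimal rate $n^{-\gamma}$ for its median error
(Corollary \ref{cor}). The theorem holds with the same constant in every separable
Banach space, once $4\E\|\bar X-m\|$ is added, and it allows an unknown number of
outliers. The Banach-space estimators of \cite{Minsker,WCMR} are tuned to
$\epsilon$ and rely on geometric assumptions on the norm.

Our second result, Theorem \ref{profile}, settles the trade-off between levels on
the real line. Prescribed constants at any collection of confidence and
contamination levels are attainable by one estimator if and only if each pair of
them satisfies one inequality. For a single level without outliers this gives
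$C_\alpha$.

The estimator of Theorem \ref{main} deletes random pairs of distant observations
and averages the rest. Deleting points with probability proportional to a score is
the randomized filter of robust statistics \cite[Section 2.4.2]{DK}. Our analysis
has two ingredients. First, the law of the surviving sample is dominated by that
of an i.i.d.\ sample, so the deletions enforce an empirical moment bound at almost
no cost in probability. Second, an i.i.d.\ sum that obeys such a bound concentrates
with constant $K_\alpha$. This is an $\alpha$-th moment analogue of Delyon's
inequality \cite{Delyon}. We prove it by Marton's method \cite{Marton}, using a
weighted Pinsker inequality in the spirit of \cite{BV}.

Section \ref{s2} introduces and analyses the estimator. Section \ref{s3} proves
matching upper and lower bounds for several levels. Section \ref{s4} applies the
estimator to $\ell_1$-regression.

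\section{A pair-deletion estimator and its deviation analysis}\label{s2}

Let $(\B,\|\cdot\|)$ be a separable Banach space, and let $X_1,\dots,X_n$ be
i.i.d.\ in $\B$ with law $\Pi$, mean $m$ and $\E\|X_1-m\|^\alpha\le v$. We observe a
\emph{$q$-corruption} of the sample. This is any random vector $(Y_1,\dots,Y_n)$ for
which $O=\{i:Y_i\ne X_i\}$ has at most $q$ elements. The setting of \cite{CJLX} is
$\B=\R$ and $q=0$. Any randomization used by an estimator is independent of $(X,Y)$.

For $x,x'\in\B$ and $I\subset\{1,\dots,n\}$, put
\[
h(x,x')=\big(\|x-x'\|-2v^{1/\alpha}\big)_+^\alpha,\qquad
\Sigma(I)=\sum_{i,j\in I,\ i<j}h(Y_i,Y_j).
\]

\begin{definition}
Start from $I_0=\{1,\dots,n\}$. As long as $\Sigma(I_k)>n^2v$, draw a pair
$\{i,j\}\subset I_k$ with probability $h(Y_i,Y_j)/\Sigma(I_k)$ and set
$I_{k+1}=I_k\setminus\{i,j\}$. Let $T$ be the number of steps taken, and define
\[
\hat\theta=\frac1{|I_T|}\sum_{i\in I_T}Y_i
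\qquad(\hat\theta=Y_1\text{ if }I_T=\emptyset).
\]
\end{definition}

By translation and scaling, we take $m=0$ and $v=1$ in the lemmas and proofs of
this section. We begin with the constant. Set $D(r,p)=pH(r/p)$. We shall use the
classical inequality
\begin{equation}\label{pinsker}
(s-1)^2\le\tfrac23(s+2)H(s),\qquad s\ge0 .
\end{equation}
It holds because the difference of the two sides vanishes at $1$ with its
derivative and has second derivative $4H(s)/(3s)\ge0$.

\begin{lemma}\label{const}
{\rm(i)} There are $w\in(0,1)$ and $0<s_-<1<s_+$ such that
\begin{equation}\label{key}
|s-1|\le K_\alpha H(s)^\gamma(1-w+ws)^{1/\alpha}\qquad\text{for all }s\ge0,
\end{equation}
with equality at $s_-$ and $s_+$.

{\rm(ii)} We have $C_\alpha<K_\alpha\le2(2/3)^\gamma<2(2\alpha)^\gamma/\alpha$.
The ratio $K_\alpha/C_\alpha$ tends to $1$ as $\alpha\uparrow2$ and to $2$ as
$\alpha\downarrow1$.
\end{lemma}

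\begin{proof}
(i) Since $0<\gamma<1/2$, the function $F(w,\cdot)$ is continuous and vanishes at
$1$ and at infinity. Let $F_-(w)$ and $F_+(w)$ be its maxima on $[0,1]$ and
$[1,\infty)$. They are continuous in $w$, because $(1-w+ws)/(1-w'+w's)$ lies between
$w/w'$ and $(1-w)/(1-w')$. The function $F_-$ is non-decreasing and tends to infinity
as $w\uparrow1$. The function $F_+$ is non-increasing and tends to infinity as
$w\downarrow0$. So they agree at some $w$, and this $w$ attains the infimum in
\eqref{K}. The maximum $F_-(w)$ is not attained at $0$, since $H'(0+)=-\infty$.

(ii) Let $\nu=1/\gamma>2$ and $g=1-w+ws$. Then
$F^\nu=(|s-1|/g)^{\nu-2}(s-1)^2/(gH(s))$. Taking $w=1/2$ and $w=1/3$ and using
\eqref{pinsker}, we get
\begin{equation}\label{Kup}
K_\alpha^\nu\le\min\big\{\tfrac23\,2^\nu,\ 2\cdot3^{\nu-2}\big\}.
\end{equation}
Also $(2(2\alpha)^\gamma/\alpha)^\nu=2^{\nu+1}\alpha^{-1/(\alpha-1)}>\frac2e2^\nu>\frac232^\nu$.

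For a lower bound, write \eqref{key} as
$|r-p|\le K_\alpha D(r,p)^\gamma(wr+(1-w)p)^{1/\alpha}$. Add the two cases
$(r,p)=(1\pm\sigma,1\mp\sigma)$, where $0<\sigma<1$. The two values of $D$ sum to
$2\sigma\log\frac{1+\sigma}{1-\sigma}\le4\sigma^2/(1-\sigma^2)$. H\"older's
inequality therefore gives
\begin{equation}\label{Klow}
K_\alpha^\nu\ge2(2\sigma)^{\nu-2}(1-\sigma^2).
\end{equation}
If $2\sigma=\sqrt{\alpha(2-\alpha)}$, then $C_\alpha^\nu=\alpha(2\sigma)^{\nu-2}$ and
$2(1-\sigma^2)-\alpha=(2-\alpha)^2/2>0$. Hence $K_\alpha>C_\alpha$. As
$\alpha\uparrow2$, both constants tend to $\sqrt2$ by \eqref{Kup}. As
$\alpha\downarrow1$, we have $C_\alpha\to1$, and $K_\alpha\to2$ by \eqref{Kup} and
\eqref{Klow} with $\sigma$ close to $1$.
\end{proof}

Next we compare the surviving sample with an i.i.d.\ one. For $\eta\in[0,1]$ let
\[
T_\eta=\min\{k:\Sigma(I_k)\le(1+\eta)n^2\},
\]
so that $T_\eta\le T_0=T$. Call a step \emph{clean} if its pair avoids $O$. At most
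$q$ steps are not clean. For $k\le T$, let $G_k$ be the set of indices that are not
deleted by a clean step among the first $k$ steps. Then $G_k$ consists of
$I_k\setminus O$ and at most $2q$ further indices. Write $X_G=(X_i)_{i\in G}$.

\begin{lemma}\label{dom}
Let $E_N\subset\B^N$, $0\le N\le n$, be Borel sets with $\Pi^{\otimes N}(E_N)\le p$.
Let $k\ge0$ be an integer, $d=(k-q)_+$ and $z\in(0,1]$. Then
\[
\PP\big(T_\eta\ge k,\ X_{G_k}\in E_{|G_k|}\big)
\le p\,z^{-q}e^{zk}(1+\eta)^{-d}e^{-d(2d-1)/n}.
\]
\end{lemma}

\begin{proof}
Put $\xi_i=(\|X_i\|-1)_+$, so that $\E\xi_i\le1$. Since
$h(X_1,X_2)\le(\xi_1+\xi_2)(\xi_1^{\alpha-1}+\xi_2^{\alpha-1})$, we have
\begin{equation}\label{Eh}
\E h(X_1,X_2)\le2\E\big[\xi_1^{\alpha-1}(\xi_1+1)\big]\le2\E\|X_1\|^\alpha\le2 .
\end{equation}
Fix the number $c\in[d,k]$ of clean steps among the first $k$, their positions, and
the disjoint pairs $\{i_1,j_1\},\dots,\{i_c,j_c\}$ that they delete. These choices
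determine $G_k$. On $\{T_\eta\ge k\}$, each of the first $k$ draws has denominator
larger than $(1+\eta)n^2$. Conditioning step by step, we see that, given $(X,Y)$, the
probability that $T_\eta\ge k$ and these choices occur is at most
\[
\prod_{a=1}^c\frac{h(X_{i_a},X_{j_a})}{(1+\eta)n^2}.
\]
The factors are independent of each other and of the remaining coordinates of $X$.
By \eqref{Eh}, these choices contribute at most $p\,2^c(1+\eta)^{-c}n^{-2c}$ to the
probability in the lemma.

The number of lists of $c$ disjoint pairs is
$2^{-c}n(n-1)\cdots(n-2c+1)\le2^{-c}n^{2c}e^{-c(2c-1)/n}$. The number of choices of
positions, over all $c$, is $\sum_{j\le q}\binom kj\le z^{-q}(1+z)^k$. Summing, and
using $c\ge d$, proves the lemma.
\end{proof}

The next lemma is where $K_\alpha$ enters. Let $S_N=X_1+\dots+X_N$.

\begin{lemma}\label{conc}
Let $V\ge n$ and $R,y>0$, and put
\[
\Gamma=\E\|S_n\|+K_\alpha y^\gamma V^{1/\alpha}+\sqrt{2nyR^{2-\alpha}}+Ry .
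\]
Then, for every $N\le n$,
\begin{equation}\label{bad}
\PP\Big(\|S_N\|>\Gamma,\ \sum_{i\le N}(\|X_i\|-R)_+^\alpha\le V\Big)\le e^{-y}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not, and let $\tilde\PP$ be $\PP$ conditioned on the event in \eqref{bad}. Its
relative entropy with respect to $\PP$ is less than $y$. Let $f_i$ be the
$\Pi$-density, under $\tilde\PP$, of $X_i$ given $X_1,\dots,X_{i-1}$. Write
\[
\langle\psi(x,f)\rangle=\sum_{i\le N}\tilde\E\int\psi(x,f_i(x))\,\Pi(dx).
\]
The chain rule for relative entropy gives $\langle H(f)\rangle\le y$.

Let $g_i(x)$ be the $\PP$-expectation of $\|S_N\|$ given $X_1,\dots,X_{i-1}$, with
$X_i$ replaced by $x$. Then $|g_i(x)-g_i(0)|\le\|x\|$. Telescoping, and using
$\int(f_i-1)\,d\Pi=0$, we get
\[
\tilde\E\|S_N\|-\E\|S_N\|
=\sum_{i\le N}\tilde\E\int(g_i-g_i(0))(f_i-1)\,d\Pi
\le\big\langle\|x\|\,|f-1|\big\rangle .
\]
Split $\|x\|$ into $\xi=(\|x\|-R)_+$ and $\|x\|\wedge R$. The conditioning gives
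$\langle\xi^\alpha f\rangle\le V$, and also $\langle\xi^\alpha\rangle\le n\le V$. By
\eqref{key} and H\"older's inequality,
\[
\langle\xi|f-1|\rangle\le K_\alpha\langle H(f)\rangle^\gamma
\big\langle\xi^\alpha(1-w+wf)\big\rangle^{1/\alpha}\le K_\alpha y^\gamma V^{1/\alpha}.
\]
Inequality \eqref{pinsker} implies $|s-1|\le\sqrt{2H(s)}+H(s)$. Since
$\langle(\|x\|\wedge R)^2\rangle\le nR^{2-\alpha}$, the Cauchy--Schwarz inequality gives
\[
\big\langle(\|x\|\wedge R)|f-1|\big\rangle\le\sqrt{2nyR^{2-\alpha}}+Ry .
\]
Finally, $\E\|S_N\|\le\E\|S_n\|$ by Jensen's inequality. Thus
$\tilde\E\|S_N\|\le\Gamma$. This is impossible, since $\|S_N\|>\Gamma$ holds
$\tilde\PP$-almost surely.
\end{proof}

We can now state the main result. Put $\gamma'=(2\gamma+1)/4$, so that
$\gamma<\gamma'<1/2$.

\begin{theorem}\label{main}
There is a constant $A$, depending only on $\alpha$, with the following property.
Let $\epsilon\in(0,\frac12)$, $n\ge8\log\epsilon^{-1}$ and $0\le q\le n/200$. For every
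$q$-corruption, with probability at least $1-2\epsilon$,
\begin{equation}\label{mainbound}
\begin{split}
\|\hat\theta-m\|\le{}&K_\alpha v^{1/\alpha}\Big(\frac{\log\epsilon^{-1}}n\Big)^\gamma
+4\E\|\bar X-m\|\\
&+Av^{1/\alpha}\Big[\Big(\frac{\log\epsilon^{-1}}n\Big)^{\gamma'}
+\Big(\frac{q+1}n\Big)^\gamma\Big].
\end{split}
\end{equation}
The estimator $\hat\theta$ depends on neither $\epsilon$ nor $q$.
\end{theorem}

\begin{remark}\label{hilbert}
If $\B$ is $\R$ or a Hilbert space, symmetrization gives
\[
\E\|\bar X-m\|\le\frac2n\,\E\Big(\sum_i\|X_i-m\|^2\Big)^{1/2}
\le\frac2n\,\E\Big(\sum_i\|X_i-m\|^\alpha\Big)^{1/\alpha}\le2v^{1/\alpha}n^{-\gamma}.
\]
The bound is then $(K_\alpha+o(1))v^{1/\alpha}(\log\epsilon^{-1}/n)^\gamma$ whenever
$q+1\ll\log\epsilon^{-1}\ll n$. On $\R$, a conditional median of $\hat\theta$ given $Y$
is a deterministic estimator with the same bound and at most twice the failure
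probability.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The letter $A$ denotes constants that depend only on $\alpha$. If $n<200$, then $q=0$
and $\epsilon\ge e^{-25}$. With probability at least $1-\epsilon$ we then have
$\|\hat\theta\|\le\max_i\|X_i\|\le(n/\epsilon)^{1/\alpha}\le An^{-\gamma}$. So let
$n\ge200$, and put
\[
u=1+\log\epsilon^{-1},\quad t=\frac un\le0.13,\quad Q=q+1,\quad
\zeta=\frac Qn\le0.01,\quad\cE=t^{\gamma'}+\zeta^\gamma .
\]
We have $4e^{-u}<2\epsilon$, and the powers $\gamma,\gamma'$ are subadditive. It
therefore suffices to prove
\begin{equation}\label{goal}
\|\hat\theta\|\le4\E\|\bar X\|+K_\alpha t^\gamma+A\cE
\end{equation}
outside four events, each of probability at most $e^{-u}$.

\smallskip
\emph{Step 1: three counts.}
Let $W=Q(3+\frac12\log\zeta^{-1})$ and $d=\lceil\sqrt{2n(u+W)/3}\rceil\le n$. Apply
Lemma \ref{dom} with $E_N=\B^N$, $\eta=0$, $k=q+d$ and $z=\sqrt\zeta$. Since
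$zd\le Q/2+d^2/(2n)$, it gives $\PP(T\ge q+d)\le e^{W-3d^2/(2n)}\le e^{-u}$. Outside
this first event,
\begin{equation}\label{e1}
2T+q\le\Delta n,\qquad\text{where }\Delta=\frac{3q}n+\sqrt{\frac{8(u+W)}{3n}} .
\end{equation}
We have $\Delta\le3/4$, because $W/n\le0.054$. We also have $\Delta\le A\cE$, because
$\gamma,\gamma'<1/2$.

For $l\ge1$, let $T^{(l)}=T_{2^{-l}}$ and $L_l=2^{l+2}(u+3Ql)$. Lemma \ref{dom} with
$\eta=2^{-l}$ and $z=\eta/4$ gives
\[
\PP(T^{(l)}\ge k)\le(8/\eta)^qe^{-\eta k/4}\le e^{3lq-\eta k/4}.
\]
Thus $\PP(T^{(l)}\ge L_l)\le e^{-u-3l}$. Outside a second event,
\begin{equation}\label{e2}
T^{(l)}<L_l\qquad\text{for all }l\ge1 .
\end{equation}

Let $b=\frac18\sqrt{t+\zeta}$ and $R=2+(e^9/b)^{1/\alpha}$. Then
$\PP(\|X_1\|>R-2)\le be^{-9}$. By the Chernoff bound for binomial variables, outside a
third event of probability at most $e^{-8bn}\le e^{-u}$,
\begin{equation}\label{e3}
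\#\{i:\|X_i\|>R-2\}\le bn .
\end{equation}

\smallskip
\emph{Step 2: the mean of an intermediate sample.}
Let $\ell$ be the least positive integer such that
\begin{equation}\label{ell}
2^{-\ell(1-2\gamma)}u^\gamma\le Q^\gamma .
\end{equation}
Then $\ell\le A\log(e+u/Q)$. Put $I=I_{T^{(\ell)}}$, $G=G_{T^{(\ell)}}$ and
$J=I\setminus O$. By \eqref{e1} and \eqref{e3}, at least $(1-\Delta-b)n\ge n/8$ indices
$j\in J$ satisfy $\|X_j\|\le R-2$. Pair each of them with each $i\in J$ such that
$\|X_i\|>R$. Such a pair has $h(Y_i,Y_j)\ge(\|X_i\|-R)^\alpha$. Since
$\Sigma(I)\le(1+2^{-\ell})n^2$, we obtain
\begin{equation}\label{moment}
\sum_{i\in J}(\|X_i\|-R)_+^\alpha\le\frac{(1+2^{-\ell})n}{1-\Delta-b}.
\end{equation}
Define
\[
M=\Big(\frac n{2^\ell Q}\Big)^{1/\alpha},\qquad
V=\frac{(1+2^{-\ell})n}{1-\Delta-b}+2^{1-\ell}n,\qquad
y=u+Q\log\frac{e^34^\ell L_\ell}Q,
\]
and take $\Gamma$ from Lemma \ref{conc}.

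Let $E_N$ be the set of vectors in $\B^N$ from which one can remove at most $2q$
coordinates, each of norm above $M$, so that the rest satisfies the two inequalities
defining the event in \eqref{bad}. By independence, Markov's inequality and
Lemma \ref{conc},
\[
\Pi^{\otimes N}(E_N)\le e^{-y}\sum_{j\le2q}\frac{(nM^{-\alpha})^j}{j!}
\le e^{-y}(e4^\ell)^Q .
\]
Apply Lemma \ref{dom} with $\eta=0$ and $z=Q/L_\ell$, and sum over $k<L_\ell$. Since
$2Q\le e^Q$, this gives
\[
\PP\big(T^{(\ell)}<L_\ell,\ X_G\in E_{|G|}\big)
\le2L_\ell\,(L_\ell/Q)^qe^Q\cdot e^{-y}(e4^\ell)^Q\le e^{-u}.
\]
This is the fourth event. From now on we work outside all four.

Let $J^+=J\cup\{i\in G\setminus J:\|X_i\|\le M\}$. By \eqref{moment} and
$|G\setminus J|\le2q$, we have $\sum_{i\in J^+}(\|X_i\|-R)_+^\alpha\le V$. Since
$X_G\notin E_{|G|}$, it follows that $\|\sum_{i\in J^+}X_i\|\le\Gamma$. Hence
\begin{equation}\label{SJ}
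\Big\|\sum_{i\in J}X_i\Big\|\le\Gamma+2qM\le\Gamma+2n\zeta^\gamma .
\end{equation}

We now estimate $\Gamma$. We have $y\le u+AQ\log(e+u/Q)\le A(u+Q)$. It follows that
$y^\gamma\le u^\gamma+AQ^\gamma$. This is immediate for $u\le Q$. For $u>Q$, concavity
gives $y^\gamma-u^\gamma\le AQ^\gamma(Q/u)^{1-\gamma}\log(e+u/Q)\le AQ^\gamma$.

Next, $(V/n)^{1/\alpha}\le1+A(2^{-\ell}+\Delta+b)$. Here $\Delta+b\le A\cE$, and
$2^{-\ell}t^\gamma\le\zeta^\gamma$ by \eqref{ell}. Finally,
$R^\alpha\le A(t+\zeta)^{-1/2}$ gives
\[
\frac{\sqrt{2nyR^{2-\alpha}}+Ry}n
\le A(t+\zeta)^{\gamma'}+A(t+\zeta)^{1-1/(2\alpha)}\le A\cE .
\]
Altogether, $\Gamma/n\le\E\|\bar X\|+K_\alpha t^\gamma+A\cE$. By \eqref{SJ} and
$|J|\ge(1-\Delta)n$, the average $\bar X_J$ of $X_J$ satisfies
\begin{equation}\label{XJ}
\|\bar X_J\|\le(1-\Delta)^{-1}\E\|\bar X\|+K_\alpha t^\gamma+A\cE .
\end{equation}

\smallskip
\emph{Step 3: the remaining deletions.}
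Put $\xi_i=(\|Y_i-\hat\theta\|-2)_+$. By Jensen's inequality,
$|I_T|\,\xi_i^\alpha\le\sum_{j\in I_T}h(Y_i,Y_j)$. Since $|I_T|\ge n/4$, for
$k\le k'\le T$ we have
\begin{equation}\label{xi}
\sum_{i\in I}\xi_i^\alpha\le\frac8n\Sigma(I)\le16n,\qquad
\sum_{i\in I_k\setminus I_{k'}}\xi_i^\alpha\le\frac4n\big(\Sigma(I_k)-\Sigma(I_{k'})\big).
\end{equation}
As $\sum_{i\in I_T}(Y_i-\hat\theta)=0$, we also have
\begin{equation}\label{diff}
|J|\,\|\bar X_J-\hat\theta\|\le2(2T+q)+\sum_{i\in I\cap O}\xi_i+\sum_{i\in I\setminus I_T}\xi_i .
\end{equation}
By \eqref{xi} and H\"older's inequality, the sum over $I\cap O$ is at most
$q^\gamma(16n)^{1/\alpha}\le An\zeta^\gamma$.

The last sum is empty if $T^{(\ell)}=T$. Otherwise, the pair deleted at step $T$
contributes at most $2(16n)^{1/\alpha}\le An\zeta^\gamma$ to it. For the other pairs,
let $k_l=\min(T^{(l)},T-1)$ for $l\ge\ell$. This sequence is non-decreasing, starts at
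$T^{(\ell)}$ and eventually equals $T-1$. If $k_l<k_{l+1}$, then
$\Sigma(I_{k_l})\le(1+2^{-l})n^2$ and $\Sigma(I_{k_{l+1}})>n^2$. By \eqref{e2}, the set
$I_{k_l}\setminus I_{k_{l+1}}$ has at most $2L_{l+1}$ elements. Hence \eqref{xi},
H\"older's inequality and \eqref{ell} give
\begin{align*}
\sum_{i\in I\setminus I_{T-1}}\xi_i
&\le\sum_{l\ge\ell}(2L_{l+1})^\gamma(2^{2-l}n)^{1/\alpha}\\
&\le An^{1/\alpha}\sum_{l\ge\ell}2^{-l(1-2\gamma)}\big(u^\gamma+(Ql)^\gamma\big)
\le An\zeta^\gamma .
\end{align*}
With \eqref{e1} and \eqref{diff}, this shows that $\|\bar X_J-\hat\theta\|\le A\cE$. Now
\eqref{goal} follows from \eqref{XJ}.
\end{proof}

We end the section by comparing with \cite[Theorem 2.6]{CJLX}. That theorem requires
$n\ge\big(\frac{2v+1}\alpha\big)^{1/\gamma}\frac{2\alpha}v\log\epsilon^{-1}$. The
coefficient is at least $4/\gamma>8$, so Theorem \ref{main} covers its whole range. For
$\alpha=3/2$ the constant in \eqref{old} is about $1.92$. Numerically,
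$K_\alpha\approx1.385$ and $C_\alpha\approx1.09$. The improvement concerns the leading
term. We have not made $A$ explicit, and the value given by our proof diverges as
$\alpha\uparrow2$.

\section{The deviation upper and lower bounds at several levels}\label{s3}

In this section $\B=\R$ and, without loss of generality, $v=1$. For a possibly
randomized estimator $\tilde\theta$, let $\cR_n(\tilde\theta;\epsilon,q)$ be the least
radius $\varrho\in[0,\infty]$ such that $\PP(|\tilde\theta-m|>\varrho)\le2\epsilon$ for
all laws with $\E|X_1-m|^\alpha\le1$ and all $q$-corruptions.

Fix any sequence $u_n\to\infty$ with $\tau_n=u_n/n\to0$. A \emph{level} is a pair
$l=(s,\kappa)$ with $s>0$ and $\kappa\ge0$. We write
\[
\cR_n(\tilde\theta;l)=\cR_n\big(\tilde\theta;e^{-su_n},\lfloor\kappa u_n\rfloor\big).
\]
A function $\rho\colon\cL\to[0,\infty)$ on a set $\cL$ of levels is \emph{attainable} if
a single sequence of estimators satisfies
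\[
\limsup_{n\to\infty}\tau_n^{-\gamma}\cR_n(\tilde\theta_n;l)\le\rho(l)
\qquad\text{for every }l\in\cL .
\]

For levels $l=(s,\kappa)$ and $l'=(s',\kappa')$, define
\[
\omega(l,l')=\sup\sum_jx_j(p_j'-p_j).
\]
The supremum is over finite families of atoms $(x_j,p_j,p_j',r_j,r_j')$ in
$\R\times(0,\infty)^4$ such that
\begin{equation}\label{feas}
\begin{aligned}
\sum_j|x_j|^\alpha p_j&\le1,&\sum_jD(r_j,p_j)&\le s,&\sum_j(r_j'-r_j)_+&\le\kappa+\kappa',\\
\sum_j|x_j|^\alpha p_j'&\le1,&\sum_jD(r_j',p_j')&\le s',&\sum_j(r_j-r_j')_+&\le\kappa+\kappa'.
\end{aligned}
\end{equation}
By Carath\'eodory's theorem, seven atoms suffice.

\begin{theorem}\label{profile}
Let $\cL$ be finite or countable. Then $\rho$ is attainable if and only if
\begin{equation}\label{pair}
\rho(l)+\rho(l')\ge\omega(l,l')\qquad\text{for all }l,l'\in\cL .
\end{equation}
\end{theorem}

The radius $\cR_n$ is monotone in $s$ and $\kappa$. By passing to rational levels, the
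theorem therefore also covers continuous functions $\rho$ on the set of all levels. For
a single level, it says that the minimax constant under adversarial contamination is
$\omega(l,l)/2$.

\subsection{Upper bounds}
We build one influence function for each pair of levels. Deriving a sandwich like
\eqref{sandwich} from Lagrange duality is the idea of \cite{PZ}, where one level is
treated. Clipping against outliers goes back to Huber \cite{Huber}, and min--max
aggregation of pairwise rules appears in \cite{GJN}.

\begin{lemma}
Condition \eqref{pair} implies that $\rho$ is attainable.
\end{lemma}

\begin{proof}
Fix $l,l'\in\cL$, and first suppose that $\kappa+\kappa'>0$. As the family varies, the
objective and the six sums in \eqref{feas} fill a convex cone in $\R^7$. The empty
family is strictly feasible, and $\omega(l,l')<\infty$ by \eqref{pair}. Lagrange duality
gives $a,a',\lambda,\lambda',c,c'\ge0$ such that
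\begin{equation}\label{dual}
B+B'\le\omega(l,l'),\quad B=a+\lambda s+(c+c')\kappa,\quad B'=a'+\lambda's'+(c+c')\kappa',
\end{equation}
and such that every atom satisfies
\begin{equation}\label{atom}
\begin{split}
x(p'-p)\le{}&|x|^\alpha(ap+a'p')+\lambda D(r,p)+\lambda'D(r',p')\\
&+c(r'-r)_++c'(r-r')_+ .
\end{split}
\end{equation}
Taking $|x|$ small and $p$ or $p'$ large shows that $\lambda,\lambda'>0$. Define
\begin{align*}
\varphi_+(x)&=\inf_{p>0}\big\{(x+a|x|^\alpha)p+\lambda D(1,p)\big\}
=\lambda\log\Big(1+\frac{x+a|x|^\alpha}\lambda\Big),\\
\varphi_-(x)&=\sup_{p'>0}\big\{(x-a'|x|^\alpha)p'-\lambda'D(1,p')\big\}
=-\lambda'\log\Big(1+\frac{a'|x|^\alpha-x}{\lambda'}\Big).
\end{align*}
With $r=r'=1$, \eqref{atom} gives $\varphi_-\le\varphi_+$. So both are finite, which
justifies the closed forms. With $r'=1$ and $r=p\to0$, it gives $\varphi_-\le c$. With
$r=1$ and $r'=p'\to0$, it gives $\varphi_+\ge-c'$. Thus $\varphi=\max(\varphi_-,-c')$
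satisfies
\[
\varphi_-\le\varphi\le\varphi_+,\qquad-c'\le\varphi\le c .
\]
If $\kappa+\kappa'=0$, use only atoms with $r=r'$, omit $c$ and $c'$, and take
$\varphi=\varphi_-$.

Put $\beta=\tau_n^{1/\alpha}$ and $\delta_n=\tau_n^{\gamma/2}$. Let $\theta_0$ be the
estimator $\hat\theta$ of Section \ref{s2}, rounded to the nearest point of
$\delta_n\mathbb Z$. Define
\[
\theta_{l,l'}=\theta_0+\frac1{n\beta}\sum_{i=1}^n\varphi\big(\beta(Y_i-\theta_0)\big)
+\big(\rho(l)-B\big)\tau_n^\gamma .
\]
Let $q\le(\kappa+\kappa')u_n$ and let $n$ be large. By Theorem \ref{main} and
Remark \ref{hilbert}, $|\theta_0-m|\le\delta_n$ except with probability
$2e^{-(s+s')u_n}$. At most three grid points $\theta$ lie within $\delta_n$ of $m$. For
each of them, $\varphi\le\varphi_+$ gives
\[
\lambda\log\E e^{\varphi(\beta(X_1-\theta))/\lambda}
\le\beta(m-\theta)+a\beta^\alpha(1+\delta_n)^\alpha .
\]
By Markov's inequality, except with probability $e^{-su_n-\sqrt{u_n}}$,
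\[
\theta+\frac1{n\beta}\sum_{i=1}^n\varphi\big(\beta(X_i-\theta)\big)
\le m+(a+\lambda s+o(1))\tau_n^\gamma .
\]
Changing at most $\kappa u_n$ observations moves the left side by at most
$(c+c')\kappa\tau_n^\gamma$. The same argument applies to the lower tail, with
$\varphi\ge\varphi_-$. Moreover, $B+B'-\rho(l)\le\rho(l')$ by \eqref{pair} and
\eqref{dual}. So, uniformly over laws and corruptions,
\begin{align*}
\PP\big(\theta_{l,l'}-m>(\rho(l)+o(1))\tau_n^\gamma\big)&=o(e^{-su_n})
&&\text{if }q\le\kappa u_n,\\
\PP\big(m-\theta_{l,l'}>(\rho(l')+o(1))\tau_n^\gamma\big)&=o(e^{-s'u_n})
&&\text{if }q\le\kappa'u_n .
\end{align*}

For finite $\cL$, take $\tilde\theta_n=\min_l\max_{l'}\theta_{l,l'}$. For each $l$, it
lies between $\min_{l'}\theta_{l',l}$ and $\max_{l'}\theta_{l,l'}$. A union bound then
gives the claim.

For countable $\cL$, enumerate the levels. Choose $n_1<n_2<\cdots$ so that, for
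$n\ge n_j$, the estimator built for the first $j$ levels has
$\tau_n^{-\gamma}\cR_n\le\rho+1/j$ at those levels. Use that estimator for
$n_j\le n<n_{j+1}$.
\end{proof}

\subsection{Lower bounds}
The following change-of-measure argument completes the proof of Theorem \ref{profile}.

\begin{lemma}\label{lower}
For all estimators $\tilde\theta_n$ and all levels $l,l'$,
\[
\liminf_{n\to\infty}\tau_n^{-\gamma}
\big[\cR_n(\tilde\theta_n;l)+\cR_n(\tilde\theta_n;l')\big]\ge\omega(l,l').
\]
\end{lemma}

\begin{proof}
Fix a family satisfying \eqref{feas} and numbers $0<\chi<\chi'<1$. Let $P$ give
probability $\chi\tau_np_j$ to a label $j$ with value $x_j\tau_n^{-1/\alpha}$, and the
remaining probability to an extra label with value $0$. Define $P',R,R'$ in the same way
from $p',r,r'$. Under $P$ and $P'$, the value has raw $\alpha$-th moment at most $\chi$
and mean $O(\tau_n^\gamma)$. So its central moment is at most $1$ for large $n$. The two
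means satisfy
\[
m'-m=\chi\tau_n^\gamma\sum_jx_j(p_j'-p_j).
\]
It suffices to show that the two radii sum to at least $m'-m$ for all large $n$.

The total variation distance between $R$ and $R'$ is at most
$\chi\tau_n(\kappa+\kappa')$. Couple $Z\sim R^{\otimes n}$ and
$Z'\sim R'^{\otimes n}$ maximally and independently in each coordinate. Let $U_i=Z_i$
where they agree. Where they differ, let $U_i=Z_i'$ with probability
$\kappa/(\kappa+\kappa')$ and $U_i=Z_i$ otherwise. With probability tending to one, $U$
differs from $Z$ in at most $\kappa u_n$ places and from $Z'$ in at most $\kappa'u_n$
places.

Suppose that the radii sum to less than $m'-m$ for infinitely many $n$. For these $n$,
one of the events
\begin{equation}\label{two}
|\tilde\theta_n(U)-m|>\cR_n(\tilde\theta_n;l),\qquad
|\tilde\theta_n(U)-m'|>\cR_n(\tilde\theta_n;l')
\end{equation}
always occurs. By symmetry, assume that the first has probability at least $1/2$ along a
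subsequence. Consider the corruption that, given $Z$, draws $U$ from its conditional law,
and submits $U$ if this changes at most $\kappa u_n$ values and $Z$ otherwise. Under
$Z\sim R^{\otimes n}$, the estimate is then farther than $\cR_n(\tilde\theta_n;l)$ from
$m$ with probability at least $1/2-o(1)$.

Under $R^{\otimes n}$, the variable $\log(dR^{\otimes n}/dP^{\otimes n})$ has mean
$\chi u_n\sum_jD(r_j,p_j)+O(n\tau_n^2)$ and variance $O(u_n)$. Hence it is at most
$\chi'su_n$ with probability tending to one. Under $Z\sim P^{\otimes n}$ and the same
corruption, the error probability is therefore at least
$(1/2-o(1))e^{-\chi'su_n}>2e^{-su_n}$. This contradicts the definition of $\cR_n$.
\end{proof}

\begin{corollary}\label{cor}
{\rm(i)} Every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\tau_n^{-\gamma}
\big[\cR_n(\tilde\theta_n;\tfrac14,0)+\cR_n(\tilde\theta_n;e^{-u_n},0)\big]\ge K_\alpha .
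\]
In particular, no estimator independent of $\epsilon$ satisfies \eqref{mainbound} with a
constant smaller than $K_\alpha$, whatever $A$ is, even for $\B=\R$ and $q=0$.

{\rm(ii)} On the levels $(s,0)$, the function
\[
\rho(1)=C_\alpha,\qquad\rho(s)=K_\alpha s^\gamma+K_\alpha-C_\alpha\quad(s\ne1)
\]
is attainable. Every attainable $\rho$ with $\rho(1)=C_\alpha$ satisfies
$\rho(s)\ge K_\alpha\max(s,1)^\gamma-C_\alpha$.
\end{corollary}

By (ii), one can keep the sharp constant of \cite{BFLS,PZ} at a chosen level and, subject
to this, be optimal both as $s\to0$ and as $s\to\infty$.

\begin{proof}
(i) Take $w$ and $s_\pm$ from Lemma \ref{const}, and let
$x_\pm=K_\alpha H(s_\pm)/(1-s_\pm)$. Equality in \eqref{key} means that
\[
|x_\pm|^\alpha(1-w+ws_\pm)=H(s_\pm).
\]
Since $s_-<1<s_+$, we can choose $p_\pm'>0$ with
\[
\sum_\pm|x_\pm|^\alpha(s_\pm-1)p_\pm'=0,\qquad\sum_\pm H(s_\pm)p_\pm'=1 .
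\]
Set $p_\pm=r_\pm=r_\pm'=s_\pm p_\pm'$. Both moment sums in \eqref{feas} then equal $1$,
the two divergence sums equal $0$ and $1$, and the objective equals $K_\alpha$.

Repeat the proof of Lemma \ref{lower} with this family, with $\kappa=0$ and $l'=(1,0)$,
and with $\cR_n(\tilde\theta_n;\frac14,0)$ as the first radius. Now
$U\sim P^{\otimes n}$, so the first event in \eqref{two} has probability at most $1/2$.
The second then has probability at least $1/2$, which gives the same contradiction. For
the last assertion of (i), note that \eqref{mainbound} makes the first radius
$O(n^{-\gamma})=o(\tau_n^\gamma)$.

(ii) Write $\omega(s,s')$ when $\kappa=\kappa'=0$. In the family above, multiply the
masses by $s'$ and the points by $s'^{-1/\alpha}$. Together with symmetry, this gives
$\omega(s,s')\ge K_\alpha\max(s,s')^\gamma$, which proves the second assertion.

Theorem \ref{main} and Lemma \ref{lower} give
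$\omega(s,s')\le K_\alpha(s^\gamma+s'^\gamma)$. This verifies \eqref{pair} unless
$s=s'=1$. For that case, use
\[
D(r,p)+D(r,p')\ge\big(\sqrt p-\sqrt{p'}\big)^2,\qquad
|p-p'|\le C_\alpha\big|\sqrt p-\sqrt{p'}\big|^{2\gamma}(p+p')^{1/\alpha}.
\]
The first inequality follows by minimizing in $r$. For the second, put
$z=2\sqrt{pp'}/(p+p')$ and note that $\sqrt{1-z^2}/(1-z)^\gamma$ takes its maximum
$C_\alpha$ at $z=\alpha-1$. H\"older's inequality now gives $\omega(1,1)\le2C_\alpha$.
Theorem \ref{profile} yields attainability for rational $s$, and monotonicity extends it
to all $s$.
\end{proof}

\section{$\ell_1$-regression for heavy-tailed samples at all confidence levels}\label{s4}

We return to the minimization of $R_{\ell_1}(\theta)=\E|y-\mathbf x^T\theta|$ over a
bounded set $\Theta\subset\R^d$. In \cite[Corollary 4.3]{CJLX}, an estimator tuned to the
confidence level has excess risk $O((d\log n/n)^\gamma)$. Dimension-free rates for
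Lipschitz convex losses are classical in stochastic optimization \cite{NY}. Theorem
\ref{main} gives such a rate for all confidence and contamination levels with one
estimator.

\subsection{Main result of this section}
Assume that $\Theta$ is compact, that $|\theta|\le r$ on $\Theta$, that $\E|y|<\infty$,
and that $\E|\mathbf x|^\alpha\le\sigma^\alpha$ for a known $\sigma$. Map each observed
pair $(\mathbf x,y)$ to the function $\theta\mapsto|y-\mathbf x^T\theta|-|y|$ in
$\B=C(\Theta)$. Apply the pair-deletion estimator to these functions with
$v=(2r\sigma)^\alpha$. Call its output $\widehat R$, and let $\check\theta$ minimize
$\widehat R$ over $\Theta$.

\begin{corollary}\label{reg}
Let $n,\epsilon,q$ be as in Theorem \ref{main}, and let at most $q$ of the $n$ i.i.d.\
pairs be corrupted. With probability at least $1-2\epsilon$,
\[
R_{\ell_1}(\check\theta)-\min_\Theta R_{\ell_1}
\le Ar\sigma\Big(\frac{\log\epsilon^{-1}+q}n\Big)^\gamma,
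\]
where $A$ depends only on $\alpha$.
\end{corollary}

\subsection{Proof of Corollary \ref{reg}}
The function $X_i$ built from the $i$-th uncorrupted pair has norm at most
$r|\mathbf x_i|$ and mean $m=R_{\ell_1}-\E|y|$. So its central $\alpha$-th moment is at
most $v$. Let $\varepsilon_i$ be independent random signs. The contraction principle
\cite[Theorem 4.12]{LT} states that
\[
\E\sup_t\Big|\sum_i\varepsilon_i\phi_i(t_i)\Big|
\le2\E\sup_t\Big|\sum_i\varepsilon_it_i\Big|
\]
for $1$-Lipschitz functions $\phi_i$ vanishing at $0$, where $t$ ranges over a bounded
subset of $\R^n$. Together with symmetrization, it gives
\[
\E\|\bar X-m\|\le\frac{4r}n\,\E\Big|\sum_i\varepsilon_i\mathbf x_i\Big|
\le4r\sigma n^{-\gamma}.
\]
The excess risk of $\check\theta$ is at most $2\|\widehat R-m\|$, so Theorem \ref{main}
gives the result. \qed

\end{document}
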